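# THE SMALLEST TRUST REGION FOR LLM REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Token-level trust regions are usually justified by a bound on surrogate error. Such a bound cannot rank them, because shrinking a region never increases its error. We also ask how much improvement a region leaves available, and solve the resulting design problem up to universal constants. Consider any convex constraint on the next-token distributions along a response that respects data processing. This includes the exact constraint forms of PPO, DPPO, TRM and CPPO. We prove that a constraint permitting a reward gain of $\lambda\operatorname{Var}(R)$ on every task must contain one explicit region: a uniform ratio clip combined with an unweighted cumulative $\chi^2$ budget. That region alone permits a constant fraction of the same gain. We then identify all constraints with the least possible order of surrogate error for their gain. Neither position-dependent thresholds nor rules based on total variation attain it at long horizons. Finally, we determine the order of the number of updates that each total variation rule requires, from every initial success probability at most one half.

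## 1 INTRODUCTION

Reinforcement learning for language models reuses each batch of responses while the policy changes, and a trust region limits that change. PPO restricts token probability ratios (Schulman et al., 2017). DPPO restricts the divergence at each token (Qi et al., 2026). TRM restricts its maximum or mean over a response (Li et al., 2025). CPPO (Anonymous, 2026), the starting point of this work, asks how divergence should be allocated along the response. It proposes position weights and a cumulative prefix budget.

The analysis of CPPO shows that a small prefix budget improves a bound on surrogate error. This leaves the allocation question open. A rule that allows no change has no error, so a comparison must also account for the improvement each rule permits. One would also like the answer to hold for costs other than surrogate error.

We show that there is a *smallest* trust region that permits a given rate of improvement, up to a constant rescaling. It is therefore optimal, up to a constant loss in rate, for every cost that grows with the region. Our contributions are:

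- We determine the guaranteed improvement of every convex divergence rule, and prove that each such rule contains the smallest region at the corresponding radius (Section 4.1).
- We classify the rules with an optimal trade-off between improvement and surrogate error. They are the rules lying between two explicit cumulative budgets, neither of which depends on token position (Section 4.2).
- We determine the update complexity of every total variation rule with binary verifiers (Section 4.3). For CPPO, both this complexity and the one-step gain are governed by the geometric mean of its two thresholds (Section 5).

## 2 PRELIMINARIES

Fix a prompt and a horizon $T\ge2$. A *task* consists of a full-support rollout policy $\mu$ on a finite vocabulary and a reward $R(y)\in[0,1]$. The vocabulary may depend on the task and the position. Write $s_t=y_{<t}$, $\rho_t=\pi(y_t|s_t)/\mu(y_t|s_t)$ and $J(\pi)=\mathbb E_\pi R$. The usual surrogate and its error are

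$$L'_\mu(\pi)=\mathbb E_\mu\Big[R\sum_t(\rho_t-1)\Big],\qquad \Delta(\mu,\pi)=L'_\mu(\pi)-J(\pi)+J(\mu).$$

**Divergence rules.** A *profile* is a sequence $(m_t,q_t)_{t\le T}$ of pairs of distributions on finite sets, with each $m_t$ positive. We describe it by the mean-zero random variables

$$X_t(a)=q_t(a)/m_t(a)-1,\qquad a\sim m_t.$$

The total variation (TV) at position $t$ is $D_t=\frac12\mathbb E|X_t|$. A *divergence rule* $\mathcal K$ is a nonempty set of profiles with two properties.

- **Data processing.** If a profile is in $\mathcal K$, it stays in $\mathcal K$ when a Markov kernel is applied to both $m_t$ and $q_t$, at any position.
- **Convexity.** For each $m=(m_t)$, the set $\mathcal K(m)$ of accepted sequences $X=(X_t)$ is closed and convex.

The rule *admits* $\pi$ if $(\mu(\cdot|s_t),\pi(\cdot|s_t))_{t\le T}\in\mathcal K$ for every response. Any family of upper bounds on nonnegatively weighted sums of $f$-divergences defines such a rule. The weights and divergences may vary with position. Ratio clipping also defines one. Constant kernels show that $0\in\mathcal K(m)$, and that any coordinates of an accepted $X$ may be set to zero.

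**Rate and error.** We compare rules through

$$\lambda(\mathcal K)=\inf_{\text{tasks}}\ \sup_{\pi\text{ admitted}}\frac{J(\pi)-J(\mu)}{\operatorname{Var}_\mu(R)},\qquad \mathcal E(\mathcal K)=\sup_{\text{tasks}}\ \sup_{\pi\text{ admitted}}|\Delta(\mu,\pi)|.$$

The infimum excludes constant rewards. Variance is the natural normalization: tilting $\mu$ by $e^{\lambda R}$ gains $\lambda\operatorname{Var}_\mu(R)$ to first order. Binary tasks with $J(\mu)\to1$ show that $\lambda(\mathcal K)\le1$. Throughout, $c$ and $C$ denote positive universal constants.

## 3 TWO CUMULATIVE BUDGETS

### 3.1 The inner region

For $0\le r\le1$, define

$$\mathcal K_{\min}(r)=\Big\{X:\ |X_t(a)|\le r\text{ for all }t,a,\quad \sum_t\mathbb EX_t^2\le r^2\Big\}.\tag{1}$$

The first condition is a ratio clip. The second is a cumulative $\chi^2$ budget. Its terms are nonnegative, so it can be checked along the prefix with one running sum. Unlike the CPPO budget, it is quadratic in the policy change, has no position weights, and is fully available from the first token.

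### 3.2 The outer region

For $r>0$, define

$$\mathcal K_{\max}(r)=\Big\{X:\ \sum_t\mathbb E\frac{X_t^2}{r+|X_t|}\le r\Big\}.\tag{2}$$

This budget charges small ratio changes quadratically and large ones linearly. Both regions are divergence rules, and $\mathcal K_{\min}(r)\subseteq\mathcal K_{\max}(r)$. The *inner* and *outer radii* of a rule are

$$r(\mathcal K)=\max\{r\le1:\mathcal K_{\min}(r)\subseteq\mathcal K\},\qquad \bar r(\mathcal K)=\inf\{r:\mathcal K\subseteq\mathcal K_{\max}(r)\}.$$

## 4 THEORETICAL ANALYSIS

No constant below depends on the horizon or the vocabulary. Appendix A contains the proofs.

### 4.1 The smallest region with a given rate

**Theorem 1 (Smallest trust region).** *Every divergence rule satisfies*

$$\tfrac38\,r(\mathcal K)\le\lambda(\mathcal K)\le21\,r(\mathcal K).$$

*In particular, a rule of rate $\lambda$ contains $\mathcal K_{\min}(\lambda/21)$, whose own rate is at least $\lambda/56$.*

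The upper bound is the main assertion. Its hypothesis supplies just one good policy for each task, and that policy may adapt to the prefix in any way. The conclusion is that the rule accepts *every* profile in (1) at radius $\lambda/21$.

Now take any worst-case cost over admitted policies, such as surrogate error or gradient variance. Replacing $\mathcal K$ by $\mathcal K_{\min}(\lambda/21)$ cannot increase this cost and loses only a constant factor in rate. This holds even for a cost that penalizes early tokens far more than late ones. Position weights can therefore improve the worst-case rate at a given cost by at most a constant factor.

For a nonconvex rule that respects data processing, the containment applies to its closed convex hull.

### 4.2 Classification of optimal rules

**Theorem 2 (Optimal trade-off).** *Let $\mathcal K$ be a divergence rule of rate $\lambda>0$, and let $A\ge1$.*

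1. *Always, $\mathcal E(\mathcal K)\ge c\lambda^2$.*
2. *If $\mathcal E(\mathcal K)\le A\lambda^2$ and $A\lambda\le c$, then*
$$\mathcal K_{\min}(\lambda/21)\subseteq\mathcal K\subseteq\mathcal K_{\max}(CA\lambda).$$
3. *Conversely, suppose $\mathcal K_{\min}(r)\subseteq\mathcal K\subseteq\mathcal K_{\max}(Ar)$ with $Ar\le1/50$. Then $\lambda\ge3r/8$ and $\mathcal E(\mathcal K)\le30A^2r^2$. Every maximizer $\pi$ of $L'_\mu$ among admitted policies satisfies*
$$J(\pi)-J(\mu)\ge\tfrac38r\operatorname{Var}_\mu(R)-30A^2r^2.$$

For small ratio changes, both bounding regions are unweighted quadratic budgets. Up to constants, an optimal rule is free only in how it charges large ratio changes.

Call a rule *memoryless* if it is a product of separate conditions at the $T$ positions. Call it *TV-based* if acceptance depends only on $(D_1,\dots,D_T)$.

**Corollary 3 (Limits of thresholds and of TV).** *A divergence rule of rate $\lambda$ that is memoryless or TV-based satisfies*

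$$\mathcal E(\mathcal K)\ge c\min\{T\lambda^2,\sqrt T\lambda\}.$$

*If its error is at most its rate, then $\lambda\le C/T$.*

By contrast, $\mathcal K_{\min}(1/80)$ has constant rate and error at most its rate, at every horizon. Thus dependence on the prefix is necessary, as CPPO proposes. But no convex way of accumulating TV is sufficient.

### 4.3 Update complexity with binary verifiers

Let a rule require $(D_t)_{t\le T}\in P$. Assume $P\subset\mathbb R_+^T$ is compact, convex, closed under decreasing coordinates, and has nonempty interior. Put $\|d\|_P=\inf\{s>0:d\in sP\}$.

Let $N_P(p)$ be the least number of updates that suffices to reach $J\ge0.95$ on every task with binary reward and $J(\mu)\ge p$. Each iterate must have full support and be admitted relative to its predecessor.

**Theorem 4 (Update complexity).** *For $0<p\le1/2$, let*

$$\Lambda=\max\big\{\|d\|_P:\ d\in[0,1]^T,\ \|d\|_2^2\le\ln(1/p)\big\}.$$

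*Then $\Lambda/300\le N_P(p)\le\lceil4\Lambda\rceil$.*

Up to scaling, the smallest TV-based rule that permits learning in $N$ updates is therefore

$$D_t\le1/N\text{ for all }t,\qquad\sum_tD_t^2\le\ln(1/p)/N^2.$$

It again combines a uniform cap with an unweighted quadratic budget. Prompt difficulty changes only the size of the budget.

## 5 COMPARISON OF EXISTING RULES

### 5.1 Inner radii

The TV profiles of $\mathcal K_{\min}(r)$ are exactly the vectors $d\ge0$ with $\|d\|_2\le r/2$. One inclusion is Cauchy–Schwarz. For the other, take $X_t=\pm2d_t$ on a fair binary token. The inner radius of a TV-based rule is thus twice the radius of the largest nonnegative Euclidean ball in $P$, capped at one.

| Rule | Constraint | Inner radius, before capping at 1 |
|---|---|---|
| PPO | $\lvert X_t\rvert\le\epsilon$ | $\epsilon$ |
| DPPO | $D_t\le\delta$ | $2\delta$ |
| Position-dependent thresholds | $D_t\le\ell_t$ | $2\min_t\ell_t$ |
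| Mean TV | $\sum_tD_t\le T\delta_b$ | $2\delta_b\sqrt T$ |
| CPPO | Equation (3) | $\Theta(\sqrt{\delta\delta_b})$ |

### 5.2 The CPPO budget

CPPO uses weights $w_t\in[w_{\min},1]$ with $w_1=1$. With $W_k=\sum_{t\le k}w_t$, its conditions are

$$w_kD_k\le\delta,\qquad\sum_{t\le k}w_tD_t\le\delta+\delta_bW_{k-1}\qquad(k\le T).\tag{3}$$

**Corollary 5.** *Let $0<\delta_b\le\delta\le1/2$ and $T\ge\delta/\delta_b$. With constants depending only on $w_{\min}$, rule (3) satisfies*

$$\lambda=\Theta\big(\sqrt{\delta\delta_b}\big),\qquad N_P(p)=\Theta\left(\min\left\{\sqrt{\frac{\ln(1/p)}{\delta\delta_b}},\ \frac1{\delta_b}\right\}\right).$$

A uniform threshold $\delta_b$ allows the same order of total TV and has rate $\Theta(\delta_b)$. CPPO improves on it by a factor of order $\sqrt{\delta/\delta_b}$. The gain comes from the initial allowance $\delta$. Without it, the first token is limited to $\delta_b$ and the rate is $O(\delta_b)$. The advantage in update count disappears once $\ln(1/p)$ exceeds $\delta/\delta_b$.

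### 5.3 Cumulative KL

For $r\le1/2$, the rule $\sum_t\mathrm{KL}_t\le r^2$ lies between $\mathcal K_{\min}(r)$ and $\mathcal K_{\max}(2r)$, for either direction of KL (Appendix A.7). For small $r$, it is therefore optimal in the sense of Theorem 2. This is the TRM-Avg constraint with its threshold scaled as $1/T$.

## 6 RELATED WORK

**Trust region bounds.** The surrogate approach originates with Kakade & Langford (2002) and Schulman et al. (2015). Li et al. (2025), Qi et al. (2026) and Anonymous (2026) bound its error for chosen token-level constraints. Yoon et al. (2026) reduce the error by changing the surrogate. These works do not optimize over constraints, and we know of no earlier theorem identifying a smallest one. Rules based on products of sampled ratios (Zhang et al., 2026) lie outside our class.

**Biasing sequential sources.** A uniform token limit is closely related to the source model of Santha & Vazirani (1986). Our improving policy is a stopped version of the reward tilt used there by Reingold et al. (2004). Gains proportional to variance appear in tampering attacks (Austrin et al., 2014; Mahloujifar & Mahmoody, 2017). The upper bound in Theorem 4 uses the entropy argument of Marton (1986). Its lower bound uses a tail estimate of the kind proved by Montgomery-Smith (1990).

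**Rearrangement methods.** Our two regions correspond to the spaces $L^2\cap L^\infty$ and $L^1+L^2$. The connection between these spaces and independent sums is classical (Johnson & Schechtman, 1989), and Lemma 9 is an instance of it. Avital et al. (2026) give a related formula for TV between product measures. Theorem 1 combines rearrangement with a choice of rewards on which adapting to the prefix cannot evade a linear constraint.

## 7 CONCLUSION

Every convex divergence rule that guarantees improvement contains a uniform clip with an unweighted quadratic prefix budget, and that region already achieves the guarantee up to a constant.

The results are worst-case statements about exact constraints. They do not analyze gradient masks, reduced divergence scores or finite samples. They allow position weights to help by constant factors, or on a particular task distribution. The upper bound in Theorem 1 uses rewards in $[0,1]$. For deterministic binary verifiers, we prove the corresponding limitation only for TV-based rules (Theorem 4).

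## REFERENCES

Anonymous. Beyond uniform token-level trust regions in LLM reinforcement learning. Submitted to ICLR 2027, 2026.

P. Austrin, K.-M. Chung, M. Mahmoody, R. Pass, and K. Seth. On the impossibility of cryptography with tamperable randomness. *CRYPTO*, 2014.

A. Avital, A. Kontorovich, R. Vershynin, and G. Zou. Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049, 2026.

W. B. Johnson and G. Schechtman. Sums of independent random variables in rearrangement invariant function spaces. *Annals of Probability*, 17, 1989.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

E. Lenglart. Relation de domination entre deux processus. *Annales de l'IHP B*, 13, 1977.

Y. Li et al. Trust region masking for long-horizon LLM reinforcement learning. arXiv:2512.23075, 2025.

S. Mahloujifar and M. Mahmoody. Blockwise p-tampering attacks on cryptographic primitives, extractors, and learners. *TCC*, 2017.

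K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32, 1986.

S. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 109, 1990.

P. Qi et al. Rethinking the trust region in LLM reinforcement learning. arXiv:2602.04879, 2026.

O. Reingold, S. Vadhan, and A. Wigderson. A note on extracting randomness from Santha–Vazirani sources. Manuscript, 2004.

M. Santha and U. Vazirani. Generating quasi-random sequences from semi-random sources. *JCSS*, 33, 1986.

J. Schulman et al. Trust region policy optimization. *ICML*, 2015.

J. Schulman et al. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.

D. Yoon et al. Multi-step likelihood-ratio correction for reinforcement learning with verifiable rewards. arXiv:2605.20865, 2026.

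Y. Zhang et al. Rethinking importance sampling in LLM policy optimization: a cumulative token perspective. arXiv:2605.07331, 2026.

## A PROOFS

Appendices A.1–A.3 prove Theorem 1. Appendices A.4 and A.5 prove Theorem 2 and Corollary 3. Appendix A.6 proves Theorem 4, and Appendix A.7 verifies the comparisons.

Put $V_t=\mathbb E_\mu[R\mid y_{\le t}]$, $Z_t=V_t-V_{t-1}$ and $v_t=\mathbb E_\mu[Z_t^2\mid s_t]\le1/4$. For a policy $\pi$, let $\bar A_t=\mathbb E_\mu[(\rho_t-1)Z_t\mid s_t]$. Telescoping $V_t$ and conditioning give the standard identities

$$J(\pi)-J(\mu)=\mathbb E_\pi\sum_t\bar A_t,\qquad L'_\mu(\pi)=\mathbb E_\mu\sum_t\bar A_t.\tag{4}$$

### A.1 An improving policy in the inner region

**Proposition 6.** *For every task and $r\le1$, the rule $\mathcal K_{\min}(r)$ admits a policy for which both $J(\pi)-J(\mu)$ and $L'_\mu(\pi)$ are at least $\frac38r\operatorname{Var}_\mu(R)$.*

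*Proof.* Let $\tau$ be the largest $t\le T$ with $v_1+\dots+v_t\le1$, and put $B=\sum_{t\le\tau}v_t$. The event $t\le\tau$ is determined by $s_t$. Define $\pi$ by

$$\rho_t=1+\mathbf 1\{t\le\tau\}\frac{rZ_t}{1+rV_{t-1}}.$$

These ratios are positive, have conditional mean one, and lie within $r$ of one. Their conditional variances sum to at most $r^2B\le r^2$. Hence $\pi$ is admitted.

The product of the ratios is $(1+rV_\tau)/(1+rV_0)$. Thus

$$J(\pi)-J(\mu)=\frac{r\operatorname{Var}_\mu(V_\tau)}{1+rV_0}\ge\frac r2\,\mathbb E_\mu B.$$

Equation (4) gives the same lower bound for $L'_\mu(\pi)$.

If $\tau<T$, then $B>3/4\ge3\operatorname{Var}_\mu(R\mid y_{\le\tau})$. If $\tau=T$, that conditional variance is zero. Therefore

$$\operatorname{Var}_\mu(R)=\mathbb E_\mu B+\mathbb E_\mu\operatorname{Var}_\mu(R\mid y_{\le\tau})\le\tfrac43\mathbb E_\mu B.\qquad\square$$

### A.2 The support function of a rule

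For functions $f_t$ on finite probability spaces with measures $m_t$, define

$$h(f)=\max_{X\in\mathcal K(m)}\sum_t\mathbb E[X_tf_t].$$

It is nonnegative, positively homogeneous, and unchanged by adding a constant to any $f_t$.

For a mean-zero variable $X$, let $X^*$ be its nonincreasing rearrangement on $[0,1]$. Put $G_X(u)=\int_0^uX^*$. This function is concave and nonnegative, and it vanishes at $0$ and $1$.

**Lemma 7 (Rearrangement).** *We have*

$$h(f)=\sup_{X\in\mathcal K}\sum_t\int_{\mathbb R}G_{X_t}\big(\Pr(f_t>z)\big)\,dz,\tag{5}$$

*where the supremum ranges over accepted profiles on all vocabularies. If each $\phi_t$ is nondecreasing and $\beta$-Lipschitz, then $h((\phi_t\circ f_t)_t)\le\beta h(f)$.*

*Proof.* Under any coupling of $X_t$ and $f_t$,

$$\mathbb E[X_tf_t]=\int_{\mathbb R}\mathbb E[X_t\mathbf 1\{f_t>z\}]\,dz\le\int_{\mathbb R}G_{X_t}(\Pr(f_t>z))\,dz.$$

This proves "$\le$" in (5). Equality holds in the display for the comonotone coupling, in which both variables are nonincreasing functions of one uniform variable.

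Given any $X\in\mathcal K$, couple its underlying token to $a\sim m_t$ in this way. The coupling defines a Markov kernel that transforms $X_t$ into $X'_t(a)=\mathbb E[X_t\mid a]$. Data processing gives $X'\in\mathcal K(m)$, and $\mathbb E[X'_tf_t]=\mathbb E[X_tf_t]$. This proves "$\ge$".

The same coupling makes $X_t$ comonotone with both $\phi_t(f_t)$ and $\beta f_t-\phi_t(f_t)$. Its covariance with the second variable is nonnegative. Summing over $t$ and taking the supremum in (5) proves the last claim. $\square$

**Lemma 8 (Test rewards).** *Let $\mu=\bigotimes_tm_t$ and $R(y)=\psi(\sum_tg_t(y_t))$, where $\psi:\mathbb R\to[0,1]$ is nondecreasing and $\beta$-Lipschitz. Then*

$$\lambda(\mathcal K)\operatorname{Var}_\mu(R)\le\beta h(g).$$

*Proof.* Fix an admitted policy and a response $y$. Let $Q_t(a)=\mathbb E_\mu[R\mid y_{<t},a]$. By independence, $Q_t=\phi_t\circ g_t$, where $\phi_t$ is an average of translates of $\psi$. So $\phi_t$ is nondecreasing and $\beta$-Lipschitz.

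The profile along $y$ belongs to $\mathcal K(m)$. Lemma 7 gives

$$\sum_t\bar A_t=\sum_t\mathbb E_{m_t}[X_tQ_t]\le h(Q)\le\beta h(g).$$

This holds for every response. By (4), no admitted policy gains more than $\beta h(g)$. $\square$

### A.3 Proof of Theorem 1

Proposition 6 gives the lower bound. For the upper bound, assume $\lambda=\lambda(\mathcal K)>0$. Fix $X\in\mathcal K_{\min}(1)$ with reference distributions $m$. We show that every $f$ satisfies

$$\sum_t\mathbb E[X_tf_t]\le21\,h(f)/\lambda.\tag{6}$$

Since $\mathcal K(m)$ is closed and convex, the separation theorem then gives $(\lambda/21)X\in\mathcal K(m)$, as required.

*Step 1: split the test functions.* Subtract constants so that zero is a median of each $f_t$. If $\sum_t\Pr(f_t\ne0)\le1/4$, set $\theta=0$. Otherwise, by continuity, choose $\theta>0$ with

$$\sum_t\mathbb E\min\{1,f_t^2/\theta^2\}=1/4.$$

In both cases, $\sum_t\Pr(|f_t|>\theta)\le1/4$. Write $f_t=f_t^0+f_t^+-f_t^-$, where $f_t^0$ is $f_t$ clipped to $[-\theta,\theta]$ and $f_t^\pm=(\pm f_t-\theta)_+$. Lemma 7 bounds each of $h(f^0)$, $h(f^+)$ and $h(-f^-)$ by $h(f)$.

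*Step 2: the bounded part.* This part vanishes if $\theta=0$. Otherwise put

$$g_t=f_t^0/\theta,\qquad S=\sum_t(g_t-\mathbb Eg_t),\qquad\sigma^2=\mathbb ES^2,$$

with independent summands. We have $\sum_t\mathbb Eg_t^2=1/4$. A mean lies within one standard deviation of a median, so $1/8\le\sigma^2\le1/4$. Also $|g_t-\mathbb Eg_t|\le3/2$. Hence

$$\mathbb ES^4\le\tfrac94\sigma^2+3\sigma^4\le3\sigma^2.$$

Let $\widetilde S$ be $S$ clipped to $[-3/2,3/2]$. Then $S\widetilde S\ge S^2-S^4/15$. Outside the clipping interval, this is the inequality $s^3-15s+45/2\ge0$ for $s=|S|$. The left side has a positive minimum over $s\ge0$, at $\sqrt5$.

It follows that $\mathbb E[S\widetilde S]\ge\frac45\sigma^2$. By Cauchy–Schwarz, $\operatorname{Var}(\widetilde S)\ge\frac{16}{25}\sigma^2$.

Apply Lemma 8 to $R=\frac12+\widetilde S/3$, with $\beta=1/3$. This gives $h(g)\ge\frac{16}{75}\lambda\sigma^2$, so $h(f)\ge\theta\lambda\sigma^2/5$. Since $\mathbb EX_t=0$ and $\sum_t\mathbb EX_t^2\le1$,

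$$\sum_t\mathbb E[X_tf_t^0]\le\theta\sigma\le\frac{5h(f)}{\lambda\sigma}\le\frac{15h(f)}\lambda.\tag{7}$$

*Step 3: the upper tail.* Let $M=\sum_t\mathbb Ef_t^+$, and assume $M>0$. The tail values can have very different sizes. We replace them by events whose probabilities are proportional to their contributions to $M$. Put

$$\omega_t=\frac{\mathbb Ef_t^+}{2M},\qquad I=\{t:\omega_t>\Pr(f_t>\theta)\}.$$

The $\omega_t$ sum to $1/2$, and those outside $I$ sum to at most $1/4$. Thus $\sum_{t\in I}\omega_t\in[1/4,1/2]$.

For any accepted profile $X'$, concavity gives $G_{X'_t}(u)\ge uG_{X'_t}(\omega_t)/\omega_t$ when $t\in I$ and $u\le\omega_t$. Therefore, for $t\in I$,

$$\int_0^\infty G_{X'_t}(\Pr(f_t^+>z))\,dz\ge2M\,G_{X'_t}(\omega_t).$$

Let $e_t$ be independent Bernoulli variables of mean $\omega_t$ for $t\in I$, and zero elsewhere. Equation (5) gives $h(f^+)\ge2Mh(e)$.

The binary reward $\min\{1,\sum_te_t\}$ has mean in $[1-e^{-1/4},1/2]$, and hence variance at least $1/6$. Lemma 8 gives $h(e)\ge\lambda/6$. We conclude that

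$$\sum_t\mathbb Ef_t^+\le3h(f)/\lambda.\tag{8}$$

*Step 4: the lower tail.* Repeat Step 3 with $f^-$ in place of $f^+$ and with the concave functions $u\mapsto G_{X'_t}(1-u)$. Equation (5) now gives $h(-f^-)\ge2Mh(-e)$. The reward $\max\{0,1-\sum_te_t\}$ has variance at least $1/6$, so $h(-e)\ge\lambda/6$. Thus (8) also holds for $f^-$.

Since $|X_t|\le1$, the two tails contribute at most $6h(f)/\lambda$ to (6). Adding (7) completes the proof. $\square$

### A.4 Lower bounds on surrogate error

Put $\|X\|=\inf\{r>0:\sum_t\mathbb E[X_t^2/(r+|X_t|)]\le r\}$. This is the Luxemburg norm of the convex function $x^2/(1+|x|)$. For a set $I$ of positions, let $\bar r_I=\sup_{X\in\mathcal K}\|X\mathbf 1_I\|$.

**Lemma 9.** *Independent mean-zero variables satisfy $\|X\|\le3\,\mathbb E|\sum_tX_t|$.*

*Proof.* Assume $X\ne0$. Let $Q=(\sum_tX_t^2)^{1/2}$, and let $Q_{-t}$ omit term $t$. Since $Q\le|X_t|+Q_{-t}$, independence and Jensen's inequality give

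$$\mathbb EQ=\sum_t\mathbb E\frac{X_t^2}Q\ge\sum_t\mathbb E\frac{X_t^2}{|X_t|+\mathbb EQ},$$

with $0/0=0$. Thus $\|X\|\le\mathbb EQ$.

For independent fair signs $\varepsilon_t$, Khinchin's inequality states that $\|x\|_2\le\sqrt2\,\mathbb E|\sum_t\varepsilon_tx_t|$ (Szarek, 1976). Symmetrization then gives $\mathbb EQ\le2\sqrt2\,\mathbb E|\sum_tX_t|$. $\square$

**Lemma 10.** *For every set $I$ of positions,*

$$\mathcal E(\mathcal K)\ge\tfrac1{864}\min\{\bar r_I\bar r_{I^c},\ \bar r_I,\ \bar r_{I^c}\}.$$

*Proof.* Take $X,X'\in\mathcal K$, and put $U=X\mathbf 1_I/2$ and $U'=X'\mathbf 1_{I^c}/2$. Constant kernels let us place both on the same reference distributions $m$. By convexity, $U$, $U'$ and $U+U'$ lie in $\mathcal K(m)$. Each defines an admitted product policy over $\mu=\bigotimes_tm_t$.

Let $\Pi(U)=\prod_t(1+U_t)$ and $F(U)=\Pi(U)-1-\sum_tU_t$. This variable has mean zero. The reward $\mathbf 1\{F(U)>0\}$ shows that $\mathbb E|F(U)|\le2\mathcal E$, and likewise for the other two profiles. Moreover,

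$$F(U+U')-F(U)-F(U')=(\Pi(U)-1)(\Pi(U')-1).$$

The two factors are independent. With $b=\mathbb E|\sum_tU_t|$ and $b'=\mathbb E|\sum_tU'_t|$, we obtain

$$6\mathcal E\ge(b-2\mathcal E)_+(b'-2\mathcal E)_+.$$

So either $\mathcal E\ge\min\{b,b'\}/4$ or $\mathcal E\ge bb'/24$. Lemma 9 gives $b\ge\|X\mathbf 1_I\|/6$ and $b'\ge\|X'\mathbf 1_{I^c}\|/6$. Take suprema over $X$ and $X'$. $\square$

### A.5 Proofs of Theorem 2 and Corollary 3

**Proposition 11.** *For $r\le1/50$, we have $\mathcal E(\mathcal K_{\max}(r))\le30r^2$.*

*Proof.* At each prefix, put $\alpha_t^2=\mathbb E[X_t^2;|X_t|\le r]$ and $\beta_t=\mathbb E[|X_t|;|X_t|>r]$. Equation (2) gives $\sum_t\alpha_t^2\le2r^2$ and $\sum_t\beta_t\le2r$ on every response.

We have $|\bar A_t|\le\alpha_t\sqrt{v_t}+\beta_t$ and $\mathbb E_\mu[\sum_{j\ge t}v_j\mid s_t]\le1/4$. By Cauchy–Schwarz,

$$\mathbb E_\mu\Big[\sum_{j\ge t}|\bar A_j|\ \Big|\ s_t\Big]\le3r.$$

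Write $\rho_{1:t}=\prod_{j\le t}\rho_j$ and $Y_t=\max_{j\le t}|\rho_{1:j}-1|$, with $Y_0=0$. Apply (4), expand $Y_{t-1}$ into its nonnegative increments, and condition at each increment. This gives

$$|\Delta|\le\mathbb E_\mu\sum_tY_{t-1}|\bar A_t|\le3r\,\mathbb E_\mu Y_T.$$

Now $\rho_{1:t}-1=\sum_{j\le t}\rho_{1:j-1}X_j(y_j)$. Split $X_j$ according to whether $|X_j|\le r$, and center both parts.

The small parts form a martingale with predictable quadratic variation at most $2r^2(1+Y_T)^2$. We use Lenglart's (1977) inequality: a square-integrable martingale $M$ with $M_0=0$ satisfies $\mathbb E\max_t|M_t|\le3\mathbb E\langle M\rangle_T^{1/2}$.

The large parts have expected total absolute variation at most $2\mathbb E_\mu\sum_j\rho_{1:j-1}\beta_j\le4r(1+\mathbb E_\mu Y_T)$. Together,

$$\mathbb E_\mu Y_T\le(3\sqrt2+4)\,r\,(1+\mathbb E_\mu Y_T).$$

For $r\le1/50$, this implies $\mathbb E_\mu Y_T\le10r$. $\square$

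*Proof of Theorem 2.* Write $r=r(\mathcal K)\ge\lambda/21$ and $\bar r=\bar r(\mathcal K)$. A single fair token with $X_t=\pm r$ shows that $\bar r_I\ge r/2$ for every nonempty $I$. For $I=\{1\}$, the triangle inequality gives $\max\{\bar r_I,\bar r_{I^c}\}\ge\bar r/2$. Lemma 10 yields

$$\mathcal E\ge c\lambda\min\{1,\bar r\}.$$

Since $\bar r\ge r/2$, this proves part 1. Under the hypotheses of part 2, it gives $\min\{1,\bar r\}\le CA\lambda<1$, which proves the outer containment. The inner containment is Theorem 1. Part 3 follows from Propositions 6 and 11. $\square$

*Proof of Corollary 3.* Split the positions into two sets, each of size at least $T/3$. Let $I$ be either set, and put $r=r(\mathcal K)$.

A memoryless rule accepts $X_t=\pm r$ at each position separately, and so at all positions together. Hence $\bar r_I\ge r\sqrt{|I|}/2$.

A TV-based rule accepts every profile with $D_t=d:=r/(2\sqrt T)$ for all $t$, by Section 5.1. At each position, raise a symbol's probability from $\eta$ to $\eta+d$. For each fixed $s>0$, that symbol's contribution to $\mathbb E[X_t^2/(s+|X_t|)]$ tends to $d$ as $\eta\to0$. Hence $\bar r_I\ge|I|d$.

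In both cases, $\bar r_I\ge c\sqrt T\lambda$. Lemma 10 gives the stated bound. If $\mathcal E\le\lambda$, that bound forces $\lambda\le C/T$ or $T\le C$. The second case implies the first because $\lambda\le1$. $\square$

### A.6 Proof of Theorem 4

Put $\kappa=\ln(1/p)$.

*Upper bound.* Let $\nu=\mu(\cdot\mid R=1)$, using $\mu$ at prefixes that $\nu$ cannot reach. Then $\mathrm{KL}(\nu\|\mu)\le\kappa$. The chain rule and Pinsker's inequality give $\mathbb E_\nu\sum_tD_t^2\le\kappa/2$, where $D_t$ compares $\nu$ and $\mu$.

Let $\nu'$ follow $\nu$ at position $t$ if $\sum_{j\le t}D_j^2\le16\kappa$, and follow $\mu$ otherwise. Markov's inequality gives $J(\nu')\ge31/32$. Every TV profile $d$ of $\nu'$ satisfies $\|d/4\|_P\le\Lambda$.

With $N=\lceil4\Lambda\rceil$, define at every prefix

$$\pi_n=\mu+(1-\eta)\frac nN(\nu'-\mu),\qquad0\le n\le N.$$

Consecutive policies have profile $(1-\eta)d/N\in P$. For small $\eta>0$, all have full support and $J(\pi_N)\ge0.95$.

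*Lower bound.* Let $d$ attain $\Lambda$. Duality for the monotone norm $\|\cdot\|_P$ gives $a\ge0$ with $\langle a,d\rangle=\Lambda$ and $\langle a,d'\rangle\le1$ on $P$. Let $\mu$ be uniform on $\{-1,1\}^T$, and put

$$S(y)=\sum_ta_ty_t,\qquad R=\mathbf 1\{S\ge\theta\},$$

with $\theta\ge0$ chosen below.

Suppose $N$ updates reach $J(\pi_N)\ge0.95$. By the triangle inequality, the token distances between $\pi_N$ and $\mu$ satisfy $\sum_ta_tD_t\le N$ on every response. Couple $y'\sim\pi_N$ and $y\sim\mu$ maximally at each token. The conditionals of $\mu$ do not depend on the prefix, so $\mathbb E|S(y')-S(y)|\le2N$.

Since $\mathbb E_\mu S^4\le3\|a\|_2^4$, the Paley–Zygmund inequality and symmetry give $\mu(S\le-\|a\|_2/2)\ge3/32$. With probability at least $3/32-1/20>1/25$, this event holds for $y$ while $S(y')\ge\theta$. Consequently,

$$N\ge\frac{\theta+\|a\|_2/2}{50}.\tag{9}$$

If $\kappa\le7$, take $\theta=0$. Then $J(\mu)\ge1/2\ge p$ and $\Lambda\le\sqrt7\|a\|_2$. Equation (9) gives $N\ge\Lambda/300$.

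If $\kappa>7$, take $\theta=\Lambda/2$. Equation (9) gives $N\ge\Lambda/100$, and it remains to check that $J(\mu)\ge p$.

Let $\widetilde\mu$ have independent signs of means $d_t/2$. Under $\widetilde\mu$, the variable $Y=S-\theta$ is centered. Each sign has kurtosis at most $7/3$, so $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality gives $(\mathbb E|Y|)^2\ge\mathbb EY^2/3$. Therefore

$$\widetilde\mu(Y\ge0)\ge\frac{(\mathbb EY_+)^2}{\mathbb EY^2}\ge\frac1{12}.$$

By Cauchy–Schwarz,

$$\frac1{144}\le J(\mu)\prod_t(1+d_t^2/4)\le J(\mu)e^{\kappa/4}.$$

Since $e^{3\kappa/4}>144$, this gives $J(\mu)\ge e^{-\kappa}=p$. $\square$

### A.7 Comparisons

*Proof of Corollary 5.* Let $P_1$ be region (3) with unit weights. Then $w_{\min}P_1\subseteq P\subseteq P_1/w_{\min}$, so it suffices to treat $P_1$. With $B_k=\delta+\delta_b(k-1)$,

$$r=2\min_{k\le T}\frac{B_k}{\sqrt k},\qquad\Lambda=\max_{k\le T}\frac{\min\{k,\sqrt{k\ln(1/p)}\}}{B_k}.$$

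The token caps contribute the same terms as $k=1$. For all $k$, we have $B_k\ge\delta_bk$ and $B_k\ge\sqrt{\delta\delta_bk}$. At $k=\lceil\delta/\delta_b\rceil$, we have $B_k\le2\delta$. These bounds determine both expressions within a factor of two. Apply Theorems 1 and 4. $\square$

**Cumulative KL.** If $|X|\le1/2$, both KL divergences are at most $\mathbb EX^2$. This gives the inner containment in Section 5.3.

For any $X$, both divergences are at least $\mathbb E(\sqrt{1+X}-1)^2\ge\mathbb E[X^2/(4+2|X|)]$. For $r\le1$,

$$\frac{X^2}{2r+|X|}\le\frac2r\cdot\frac{X^2}{4+2|X|}.$$

Summing over positions shows that $\sum_t\mathrm{KL}_t\le r^2$ implies membership in $\mathcal K_{\max}(2r)$. $\square$
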